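# Strong-Converse Thresholds for the Unsourced A-channel: Joint and Per-User Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much error a code for the *unsourced* A-channel must tolerate before its rate can exceed capacity. The number of users $K$ and the alphabet size $q$ are fixed, and the blocklength grows. Under joint error, we characterize the $\epsilon$-capacity as an outage capacity in which users draw their input distributions at random. For $K\ge3$, we show that the critical per-user error probability is exactly the critical joint error probability divided by $K$. In particular, capacity can be exceeded at every per-user error above $1/K$. For $K\geq4$ and $q$ sufficiently large in terms of $K$, the critical joint error probability is exactly $1-(1-1/K)^{K-1}$, so the strong converse fails. Finally, a rate gain that does not vanish as $q\to\infty$ first appears at a per-user error of $(1+o(1))(\ln K)/K$, as $K\to\infty$.

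## I. Introduction

In the A-channel of Chang and Wolf [1], each of $K\ge2$ users sends a symbol $X_j\in[q]=\{1,\dots,q\}$, where $q\ge2$, and the receiver sees the set

$$Y=\{X_1,\dots,X_K\}.$$

Let $\mathsf H(P_1,\dots,P_K)$ be the entropy of $Y$, in nats, for independent inputs with the given laws. With individual codebooks, the sum capacity is $C_\Sigma=\max\mathsf H(P_1,\dots,P_K)$. Bassalygo and Pinsker [2], [3] studied its behavior for $K$ proportional to $q$.

In unsourced random access [4], all users share one codebook, and the receiver returns an unordered list of messages. The inputs in each channel use are then identically distributed. By Fano's inequality and random coding, the capacity per user is

$$C=\frac1K\max_P\mathsf H(P,\dots,P).$$

Lancho, Fengler and Polyanskiy [5] gave finite-blocklength achievability bounds for this model, under both the joint probability of error (JPE) and the per-user probability of error (PUPE). They also gave a normal approximation whose leading term, the uniform-input rate, does not depend on the error probability $\epsilon$.

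This raises the question of whether the leading term of the *optimal* rate depends on $\epsilon$. For the classical discrete memoryless multiple-access channel it does not, by the strong converse of Dueck [6] and Ahlswede [7]. With a common codebook, however, a user can derive a role from its own message, and the roles may happen to complement each other. Under PUPE, a code may also give up on one user to save the others. With individual codebooks this is easy, and the strong converse is known to fail under per-user error; see, e.g., [8] for the Gaussian channel. With a common codebook, no user knows that it is the one to be given up.

We obtain the following results.

- For all $K$ and $q$, random roles are optimal under JPE (Theorem 1).
- For $K\ge3$ and all $q$, the critical PUPE is the critical JPE divided by $K$. The underlying code loses a single user when the roles are unfavorable. For $K=2$, the critical PUPE is $3/4$ (Theorem 2).
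- For $K\ge4$ and $q\ge q_0(K)$, the critical JPE is $1-(1-1/K)^{K-1}$ (Theorem 3).
- For large $K$, a gain that survives the limit $q\to\infty$ costs about $\ln K$ lost users on average (Theorem 4).

We are not aware of an earlier characterization of the $\epsilon$-capacity of this channel, or of its critical error probabilities.

## II. Fixed-Error Framework

We use the codes of [5], without requiring $q>K$.

**Definition 1 (Code).** A code consists of an encoder $f:[M]\to[q]^n$ and a decoder that maps the output sequence $\boldsymbol Y$ to a list of $K$ messages. Its rate is $(\ln M)/n$. The messages $W_1,\dots,W_K$ are independent and uniform on $[M]$. A user is *lost* if its message is missing from the list or coincides with another user's message. The PUPE is the probability that a given user is lost. The JPE is the probability that some user is lost.

For $\epsilon\in(0,1)$, let $C_{\rm J}(\epsilon)$ be the supremum of the limiting rates of code sequences whose JPE has limit superior at most $\epsilon$. Define $C_{\rm P}(\epsilon)$ in the same way for the PUPE. Both are at least $C$. The *critical error probabilities* are

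$$\epsilon_{\rm J}=\inf\{\epsilon:C_{\rm J}(\epsilon)>C\},\qquad \epsilon_{\rm P}=\inf\{\epsilon:C_{\rm P}(\epsilon)>C\},$$

with $\inf\emptyset=1$. The strong converse is the statement $\epsilon_{\rm J}=1$. Throughout, $P^*$ is an input law attaining $C$.

### A. The $\epsilon$-Capacity under Joint Error

**Definition 2 (Profile).** A profile consists of a distribution $\pi$ on a finite set of *classes*, a finitely valued time-sharing variable $T$, and an input law $P_{t,v}$ for each time $t$ and class $v$.

For a class tuple $\boldsymbol v=(v_1,\dots,v_K)$, let $P_{\boldsymbol v}$ and $H_{\boldsymbol v}$ denote probability and entropy when the inputs are independent given $T$, with $X_j\sim P_{T,v_j}$. Set

$$r(\boldsymbol v)=\min_{\emptyset\ne S\subseteq[K]}\frac{H_{\boldsymbol v}(Y\mid X_{S^c},T)}{|S|},\qquad 
p_{\rm out}(R)=\inf_{\text{profiles}}\mathbb P[r(\boldsymbol V)<R],$$

where $\boldsymbol V$ has $K$ independent entries with law $\pi$.

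**Theorem 1 (Joint error).** *For all $K,q\ge2$ and $\epsilon\in(0,1)$,*

$$C_{\rm J}(\epsilon)=\sup\{R:p_{\rm out}(R)\le\epsilon\}.$$

*Proof:* See Appendix A.

Outage formulas are familiar for mixed multiple-access channels [9]. Here the channel is deterministic, and the random state is created by the codebook.

### B. When the Strong Converse Holds

Call $\boldsymbol v$ *winning* if $H_{\boldsymbol v}(Y\mid T)>KC$, and *losing* otherwise.

**Corollary 1.** *We have*

$$1-\epsilon_{\rm J}=\sup_{\text{profiles}}\mathbb P[\boldsymbol V\text{ is winning}].\tag{1}$$

*The strong converse holds if and only if $C_\Sigma=KC$. In particular, it holds if $K=2$ or $q=2$.*

*Proof:* A tuple with $r(\boldsymbol v)>C$ is winning. Conversely, use a given profile for a small fraction of the time, and let all classes use $P^*$ otherwise. By (3) in Appendix A, the terms with $S\ne[K]$ then exceed $C$. Hence $r(\boldsymbol v)>C$ for every winning tuple, and Theorem 1 gives (1). A profile with a winning tuple exists exactly when $C_\Sigma>KC$.

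For $K=2$, let $p=(P_1+P_2)/2$, and let $Q$ be the output law for inputs $(p,p)$. Since $P_1P_2\le p^2$,

$$\mathsf H(P_1,P_2)\le\mathbb E[-\ln Q(Y)]=2H(p)-\Big(1-\sum_aP_1(a)P_2(a)\Big)\ln2\le\mathsf H(p,p).$$

For $q=2$, the probabilities $A,B$ of the two singleton outputs satisfy $A^{1/K}+B^{1/K}\le1$, by the AM–GM inequality. The laws attaining equality are those produced by identical inputs. The uniform law on the three outputs violates the inequality. Moving toward it increases entropy and crosses the equality curve. ∎

**Remark 1.** If $K/q\to\lambda\in(0,\ln2)$, uniform inputs are asymptotically optimal among identical inputs, but not among all product inputs [2], [3]. Hence the strong converse fails at each such load for large $K$.

## III. Per-User Error: Losing a Single User

### A. The Critical Per-User Error

The union bound gives ${\rm JPE}\le K\cdot{\rm PUPE}$, and hence $\epsilon_{\rm P}\ge\epsilon_{\rm J}/K$. Equality requires codes whose failures almost always affect only one user.

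**Theorem 2 (Per-user error).** *Let $q\ge2$. If $K\ge3$, then*

$$\epsilon_{\rm P}=\epsilon_{\rm J}/K.$$

*If $K=2$, then $C_{\rm P}(\epsilon)=C$ for $\epsilon<3/4$, and $C_{\rm P}(\epsilon)=\ln q$ for $\epsilon\ge3/4$.*

*Proof:* See Appendix B.

### B. Idea of the Code Construction

We start from a profile with so many classes that the users' classes are almost always distinct. Each losing set of $K$ classes receives a time slot, and one class in the set is designated its *victim*.

**Victim.** In this slot, the victim sends part of its message in a separate layer, by superposition coding [10]. Its marginal input law remains $P^*$.

**Interferers.** The other $K-1$ classes in the set perturb $P^*$ by a small amount $s$, so as to erase the victim's layer more often. The rate of the layer is chosen to make it undecodable exactly when all $K-1$ are present.

Because $P^*$ is optimal, the perturbations cost only $O(s^2)$ in output entropy. They change the capacity of the layer by order $s$. When a losing set is active, the receiver abandons that one layer, as in simultaneous nonunique decoding [11], and gains order $s$ for everything else.

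## IV. Large Alphabets

### A. Exact Thresholds

Let $\alpha_K=(1-1/K)^{K-1}$.

**Theorem 3 (Critical error probabilities).** *For every $K\ge3$ there is a $q_0(K)$ such that the following holds for $q\ge q_0(K)$. The uniform input attains $C$. If $K=3$, then $\epsilon_{\rm J}=1$ and $\epsilon_{\rm P}=1/3$. If $K\ge4$, then*

$$\epsilon_{\rm J}=1-\alpha_K,\qquad\epsilon_{\rm P}=\frac{1-\alpha_K}{K},$$

*and $C_{\rm J}$ has a jump at $\epsilon_{\rm J}$.*

*Proof:* See Appendix C.

The optimal profile has two classes. Each user becomes a leader with probability $1/K$, and the tuple wins when there is exactly one leader. Thus $\alpha_K$ is the success probability of slotted ALOHA.

### B. Gains that Persist as the Alphabet Grows

A second threshold governs the size of the gain.

**Theorem 4 (Nonvanishing gain).**

*(a) For every $\delta\in(0,1)$ there is a $K_0$ such that, for all $K\ge K_0$, $q\ge2$ and $\epsilon\le(1-\delta)(\ln K)/K$,*

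$$C_{\rm P}(\epsilon)\le\frac1K\ln\binom{q+K-1}{K}.\tag{2}$$

*For fixed $K$, the right-hand side is $C+O(1/q)$.*

*(b) For $K\ge2$ and $(1+\ln K)/K\le\epsilon<1$,*

$$\liminf_{q\to\infty}\,\big(C_{\rm P}(\epsilon)-C\big)\ge\frac{\ln K!}{K}-\frac{\ln (K-1)!}{K-1}>0.$$

*Proof:* See Appendix D.

Part (b) uses the familiar device of silencing each user with a small probability. Part (a) shows that, to leading order in $K$, no code obtains a nonvanishing gain at a smaller PUPE.

### C. Numerical Values

For sufficiently large $q$, the critical error probabilities are as follows.

| $K$ | 2 | 3 | 4 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|
| $\epsilon_{\rm J}$ | 1 | 1 | 0.578 | 0.590 | 0.613 | 0.628 |
| $\epsilon_{\rm P}$ | 0.75 | 0.333 | 0.145 | 0.118 | 0.061 | 0.013 |

The bound $\epsilon_{\rm P}\le1/K$ for $K\ge3$ needs no assumption on $q$. It applies to the parameters $K=50$, $q=256$, $\epsilon=0.05$ used in [5]. There, the optimal asymptotic rate is strictly larger than $C$, and hence strictly larger than the uniform-input limit.

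## V. Conclusions

A common codebook can make the first-order rate depend on the error probability, even on a noiseless channel. We characterized this dependence under JPE, reduced the critical PUPE to the critical JPE for $K\ge3$, and computed both for large alphabets.

The gain just above the threshold can be very small, and we have not determined $C_{\rm P}(\epsilon)$ there for $K\ge3$. We have also not optimized $q_0(K)$. The exact thresholds for $K$ proportional to $q$ remain open.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

For i.i.d. inputs with law $P^*$, let $\mu_k=H(Y\mid X_{k+1},\dots,X_K)$. Thus $\mu_0=0$ and $\mu_K=KC$. We need the strict form of an inequality in [5]:

$$\mu_k>kC\qquad(1\le k<K).\tag{3}$$

The increments $\mu_k-\mu_{k-1}=I(X_k;Y\mid X_{k+1},\dots,X_K)$ are nonincreasing in $k$. If they were all equal, $X_1$ and $(X_2,\dots,X_K)$ would be independent given $Y$. Take distinct $a,b$ in the support of $P^*$. Given $Y=\{a,b\}$, each of the events $X_1=a$ and $X_2=\dots=X_K=a$ is possible, but their intersection is not. This proves (3).

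Given a profile, a time-sharing sequence $(t_i)$ and codewords with classes $\boldsymbol v$, put

$$\imath_S=-\sum_{i=1}^n\ln P_{\boldsymbol v}(Y_i\mid x_{i,S^c},t_i).\tag{4}$$

For fixed $\boldsymbol Y$ and $\boldsymbol v$, this does not depend on the codewords in $S$. If those codewords are drawn afresh from the profile, the tuple produces $\boldsymbol Y$ with probability $e^{-\imath_S}$.

### B. Achievability

Fix a profile and $\gamma>0$, and let $M=\lfloor e^{n(R-2\gamma)}\rfloor$. Divide the messages into classes with proportions tending to $\pi$. Choose $(t_i)$ with empirical law tending to that of $T$. Draw all code symbols independently, using $P_{t_i,v}$ for class $v$ at time $i$.

The decoder looks for $K$ distinct messages whose codewords produce $\boldsymbol Y$ and satisfy $\imath_S\ge n|S|(R-\gamma)$ for all nonempty $S$. If $r(\boldsymbol V)\ge R$, the true tuple passes with probability tending to one.

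Consider candidates whose untransmitted messages occupy the positions $S\ne\emptyset$. There are at most $K^KM^{|S|}$ of them, and each passes with probability at most $e^{-n|S|(R-\gamma)}$. Hence the JPE is at most $\mathbb P[r(\boldsymbol V)<R]+o(1)$. A diagonal argument over profiles and $\gamma$ shows that $p_{\rm out}(R)\le\epsilon$ implies $C_{\rm J}(\epsilon)\ge R$.

### C. Converse

Consider any code with $M\ge e^{nR}$. We extract a profile from it by the pinning argument of Montanari [12] and Raghavendra and Tan [13], which is related to wringing [6], [7].

Let $(Z_1,\dots,Z_n)=f(W_1)$, and let $i,i_1,\dots,i_L$ be independent uniform indices. By the chain rule,

$$\sum_{l=1}^{L}\mathbb E\,I(Z_i;Z_{i_l}\mid Z_{i_1},\dots,Z_{i_{l-1}})\le\ln q.$$

So there is a set of fewer than $L$ coordinates whose symbols $V$ satisfy

$$\frac1{n^2}\sum_{i,i'}I(Z_i;Z_{i'}\mid V)\le\frac{\ln q}{L}.\tag{5}$$

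Take $V$ as the class, $T$ uniform on $[n]$, and $P_{i,v}$ as the law of $Z_i$ given $V=v$. There are at most $q^L$ classes.

Given $\boldsymbol V$, the users remain independent. Therefore, for the transmitted tuple and $t_i=i$, the conditional mean of $\imath_S/n$ is $H_{\boldsymbol V}(Y\mid X_{S^c},T)$. Also, given $\boldsymbol V$, the mutual information between the input vectors at times $i$ and $i'$ is $K\,I(Z_i;Z_{i'}\mid V)$.

The summands in (4) have conditional fourth moments bounded in terms of $q$. By the Cauchy–Schwarz and Pinsker inequalities, the conditional covariance of two summands is at most a constant times the fourth root of the corresponding mutual information. Jensen's inequality and (5) give

$$\mathbb E\operatorname{Var}(\imath_S/n\mid\boldsymbol V)=O(L^{-1/4}),\tag{6}$$

uniformly over all codes.

Now fix $W_{S^c}$. For each class tuple, at most $e^{n|S|(R-\gamma)}$ output sequences satisfy $\imath_S\le n|S|(R-\gamma)$. Each is decoded correctly for at most $K!$ values of $W_S$. Thus

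$$\mathbb P[\text{no user is lost},\ \imath_S\le n|S|(R-\gamma)]\le K!\,q^{LK}e^{-n\gamma}.$$

Combining this with (6), Chebyshev's inequality and a union bound over $S$, we obtain

$${\rm JPE}\ge p_{\rm out}(R-2\gamma)-O(\gamma^{-2}L^{-1/4})-2^KK!\,q^{LK}e^{-n\gamma}.\tag{7}$$

Let $n\to\infty$ and then $L\to\infty$. It follows that $R<C_{\rm J}(\epsilon)$ implies $p_{\rm out}(R-2\gamma)\le\epsilon$ for every $\gamma>0$. ∎

## Appendix B: Proof of Theorem 2

### A. A Layer that Is Sensitive to Interference

Let $K\ge3$. Then $P^*$ is not uniform on two symbols. For $K=3$, that law gives output entropy $1.061\ldots$ bits, whereas $(2/3,1/3)$ gives more than $1.08$ bits. For $K\ge4$, it gives less than $0.67$ bits, whereas a law with $P(a)^K=1/2$ gives at least one bit.

Take distinct $a,b$ in the support of $P^*$. With $X_3,\dots,X_K$ i.i.d. from $P^*$, let

$$g(x)=\mathbb P\big[\{a,b\}\subseteq\{x,X_3,\dots,X_K\}\big].$$

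Both $g(a)$ and $g(b)$ exceed the value of $g$ at any third symbol. If the support is $\{a,b\}$, then $g(a)=1-P^*(a)^{K-2}$ differs from $g(b)$. In either case, after possibly exchanging $a$ and $b$, we have $g(a)>\mathbb E_{P^*}g$. Define $P_s=(1-s)P^*+s\mathbf 1_a$.

Let $\kappa=\min\{P^*(a),P^*(b)\}$. Generate $X_1\sim P^*$ together with a variable $U$ as follows. With probability $2\kappa$, set $U=*$ and draw $X_1$ uniformly from $\{a,b\}$. Otherwise, draw $X_1$ from the remaining mass and set $U=X_1$.

Suppose that $k$ of the other users use $P_s$ and the rest use $P^*$. Given their symbols, the choice between $a$ and $b$ is hidden exactly when they occupy both. Hence

$$G_k:=H(Y\mid U,X_2,\dots,X_K)=2\kappa\ln2\cdot\mathbb P\big[\{a,b\}\not\subseteq\{X_2,\dots,X_K\}\big]=G_0-k\beta s+O(s^2),$$

where $G_0>0$ and $\beta=2\kappa\ln2\,(g(a)-\mathbb E_{P^*}g)>0$. Put $\rho=G_0-(K-\tfrac32)\beta s$. For small $s$,

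$$G_k>\rho>0\quad(k\le K-2),\qquad \rho-G_{K-1}\ge\beta s/3.\tag{8}$$

For each of these input configurations, including those without a layered user,

$$H(Y)=KC+O(s^2).\tag{9}$$

Indeed, $\mathsf H$ is smooth among laws with the same support as $P^*$. Its derivative along the diagonal vanishes at the maximizer, so by symmetry its derivative in each argument vanishes.

### B. The Codebook

Fix a profile with winning probability $w$, and fix $\xi>0$. Split its classes into identical copies until the probability that some two users share a class is at most $\xi$. Let $\mathcal E$ be the family of losing $K$-element sets of classes. Choose a victim $v(e)\in e$ for each $e\in\mathcal E$.

For small $\ell>0$, divide the block into the following slots. We omit integer rounding.

1. A *profile slot* of length $n\ell s^{3/2}$, in which the given profile is used.
2. For each $e\in\mathcal E$, a slot of length $n\ell$. Class $v(e)$ uses the pair $(U,X_1)$, the other classes in $e$ use $P_s$, and all remaining classes use $P^*$.
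3. A *bulk slot* of the remaining length $n\ell_0$, in which every class uses $P^*$.

There are $e^{nR}$ messages, divided among the classes according to $\pi$. A message of class $v$ consists of a *core*, which includes the class, and one *satellite* index in $[e^{n\ell\rho}]$ for each $e$ with $v(e)=v$.

For each core, draw independently the $U$-symbols in the slots where its class is the victim, and the input symbols elsewhere. In each victim slot, draw one input word per satellite index, conditionally independently given the $U$-symbols.

For a set $\boldsymbol v$ of $K$ distinct classes, let $\bar H_{\boldsymbol v}$ be the output entropy averaged over the $n$ channel uses. Put

$$J_{\boldsymbol v}=\bar H_{\boldsymbol v}+\ell(\rho-G_{K-1})\mathbf 1\{\boldsymbol v\in\mathcal E\}.$$

By (8) and (9), with $H_{\boldsymbol v}$ referring to the given profile,

$$\frac{J_{\boldsymbol v}-KC}{\ell}\ge s^{3/2}\big(H_{\boldsymbol v}(Y\mid T)-KC\big)+\frac{\beta s}{3}\mathbf 1\{\boldsymbol v\in\mathcal E\}-O(s^2).$$

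For small $s$, the right-hand side is positive for every $\boldsymbol v$. The first term dominates for winning sets, and the second for losing sets.

Fix such an $s$. By (3), we can then choose $\ell$ small and $R>C$ so that all core rates are positive and

$$KR<\min_{\boldsymbol v}J_{\boldsymbol v},\qquad kR<\ell_0\mu_k\quad(1\le k<K).\tag{10}$$

### C. Decoding

Fix a small $\gamma>0$. The decoder looks for $K$ cores with distinct classes $\boldsymbol v$ that pass four tests.

1. Some choice of their satellites produces $\boldsymbol Y$.
2. The sum (4), restricted to the bulk slot, is at least $n|S|(R+\gamma)$ for each nonempty $S\ne[K]$.
3. The probability of $\boldsymbol Y$ under the product output law for $\boldsymbol v$ is at most $e^{-n(\bar H_{\boldsymbol v}-\gamma)}$.
4. If $\boldsymbol v\in\mathcal E$, the output in slot $\boldsymbol v$ has probability at least $e^{-n(\ell G_{K-1}+\gamma)}$ under the memoryless law given the victim's $U$-symbols and the other inputs.

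If the true classes are distinct, the true cores pass with probability tending to one.

A candidate with $k$ untransmitted cores, $1\le k<K$, passes tests 1 and 2 with probability at most $e^{-nk(R+\gamma)}$. There are $O(e^{nkR})$ such candidates.

A candidate with $K$ untransmitted cores is independent of $\boldsymbol Y$, and its slots are drawn independently. Let $d$ be the number of slots whose victim lies in its class set $\boldsymbol v$. There are at most $e^{n(KR-d\ell\rho)}$ candidates with this class set.

In each slot, the probability of meeting tests 1 and 4 is at most the probability of that slot's output under the product law, multiplied by the following factor:

- $1$, if the slot has no victim in $\boldsymbol v$;
- $e^{n(\ell G_{K-1}+\gamma)}$ in slot $\boldsymbol v$, if $\boldsymbol v\in\mathcal E$, by Markov's inequality applied to test 4;
- $e^{n\ell\rho}$ in every other slot, by a union bound over satellites.

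By test 3, the expected number of these candidates that pass is at most $e^{-n(J_{\boldsymbol v}-KR-2\gamma)}$. This tends to zero by (10). Hence all cores are recovered.

Given the cores, the satellite in a slot $e$ is the only unknown in that slot. Unless the active class set equals $e$, there are $k\le K-2$ interferers. A wrong satellite then reproduces a typical output with probability $e^{-n\ell(G_k+o(1))}$, so the satellite is recovered by (8).

Thus, with probability tending to one, a winning set loses nobody and a losing set loses at most its victim. Some code of rate $R>C$ therefore has

$${\rm PUPE}\le\xi+(1-w)/K+o(1).$$

By (1), $\epsilon_{\rm P}\le\epsilon_{\rm J}/K$. The union bound gives the reverse inequality.

### D. Two Users

Let $K=2$ and $R>C$. Since $C_\Sigma=2C$, (7) shows that the joint success probability of every decoder tends to zero.

Fix an integer $A$. Call a message *light* if at most $A$ messages have its codeword, and let $p$ be the fraction of light messages. Given the codewords, each message is uniform among those with its codeword. So the probability that $W_1$ is listed and not light is at most $2/A$.

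The output and one codeword determine the other codeword. Consider the joint decoder that picks one listed message at random, computes the other codeword, and guesses one of its messages. If both messages are light and distinct, and $W_1$ is listed, this succeeds with probability at least $1/(2A)$. That event must therefore have vanishing probability. Hence

$$1-{\rm PUPE}\le 2/A+p(1-p)+o(1).$$

Since $A$ is arbitrary, the PUPE is asymptotically at least $3/4$. If $R>\ln q$, then $p\le Aq^n/M\to0$, and the PUPE tends to one.

Conversely, map half of the messages to the all-one word, and the other half bijectively to the remaining words. A user is decoded whenever its message lies in the second half and the other message lies in the first. The rate tends to $\ln q$, and the success probability is at least $1/4$. ∎

## Appendix C: Proof of Theorem 3

In Sections A and B below, all constants depend only on $K$, and $q$ is large.

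Let $\psi(k)=-\ln(k!\,S(K,k))$, where $S(K,k)$ is the Stirling number of the second kind. Under uniform inputs, the output law is $Q(y)=q^{-K}e^{-\psi(|y|)}$. Denote its entropy by $H_0$. For any independent inputs,

$$\mathsf H(P_1,\dots,P_K)-H_0=\underbrace{\mathbb E\,\psi(|Y|)-\mathbb E_Q\,\psi(|Y|)}_{=:\Gamma}-D(P_Y\|Q).\tag{11}$$

Let $\phi(u)=|u|\ln(1+|u|)$. For a function $x$ on a finite probability space, write $\|x\|=(\mathbb E\,\phi(x))^{1/2}$. For $t\ge1$ we have $t\phi(u)\le\phi(tu)\le t^2\phi(u)$, so $\sqrt\phi$ is subadditive. By Minkowski's inequality,

$$\|x+y\|\le\|x\|+\|y\|,\qquad\|-x\|=\|x\|,\qquad\|kx\|\ge\|x\|\quad(k=1,2,\dots).\tag{12}$$

### A. An Entropy Inequality

Give $[q]$ the uniform law, and denote averages by $\langle\cdot\rangle$. Put $x_j=qP_j-1$ and $\sigma=\sum_jx_j$.

**Lemma 1.** *There are $c_1,c_2>0$ such that, for all large $q$ and all input laws,*

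$$\mathsf H(P_1,\dots,P_K)-H_0\le-c_1\|\sigma\|^2+\frac{c_2}{\ln q}\sum_j\|x_j\|^2.$$

*Proof:* By inclusion–exclusion over partitions of $[K]$, $\mathbb E\,\psi(|Y|)$ is a polynomial, depending only on $K$, in the numbers

$$m_B=\sum_a\prod_{j\in B}P_j(a)=q^{1-|B|}\Big\langle\prod_{j\in B}(1+x_j)\Big\rangle\in[0,1],\qquad \emptyset\neq B\subseteq[K].$$

Since $\langle x_j\rangle=0$ and $|x_j|\le q$, we have $m_B-q^{1-|B|}=O(q^{-1}\sum_j\langle x_j^2\rangle)$. Also, $u^2/q\le\phi(u)/\ln q$ for $|u|\le q$. Therefore

$$\Gamma\le O(1/\ln q)\sum_j\|x_j\|^2.\tag{13}$$

To bound the divergence, let $r_a=\mathbb P[a\in Y]$, and let $r_0\in[1/q,K/q]$ be its value under $Q$. Multinomial counts are negatively associated [14]. Hence, for real numbers $h_a$ of a common sign,

$$\mathbb E_Q\prod_ae^{h_a\mathbf 1\{a\in Y\}}\le\prod_a\mathbb E_Q\,e^{h_a\mathbf 1\{a\in Y\}}.$$

Apply the variational formula for divergence once with each sign. This gives $D(P_Y\|Q)\ge\frac12\sum_ad(r_a\|r_0)$, where $d$ is binary divergence. Moreover,

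$$d(r\|r_0)\ge r\ln(r/r_0)-r+r_0\ge\tfrac12r_0\,\phi(r/r_0-1).$$

With $z(a)=q(r_a-r_0)$, it follows that

$$D(P_Y\|Q)\ge\|z\|^2/(4K^2).\tag{14}$$

We now compare $z$ and $\sigma$ at each symbol. If $x_{\max}=\max_jx_j>2K$, then $r_a\ge(1+x_{\max})/q$. Thus $z\ge x_{\max}/2$ and $|\sigma|\le2Kz$. Otherwise, expanding $r_a=1-\prod_j(1-P_j(a))$ gives

$$z=(1-1/q)^{K-1}\sigma+O\Big(q^{-1}\sum_jx_j^2\Big).$$

In both cases,

$$|\sigma|\le2K|z|+O(1/q)\,\mathbf 1\{x_{\max}\le2K\}\sum_jx_j^2.\tag{15}$$

Consequently $\|\sigma\|^2\le O(1)\|z\|^2+O(q^{-2})\sum_j\|x_j\|^2$. Together with (11), (13) and (14), this proves the lemma. ∎

For identical inputs, $\|\sigma\|^2\ge\sum_j\|x_j\|^2$. Lemma 1 therefore gives $KC=H_0$ for large $q$.

### B. Three Users

For $K=3$, we have $\psi(1)=0$ and $\psi(2)=\psi(3)=-\ln6$. Since $\langle\sigma\rangle=0$,

$$\Gamma=q^{-2}\langle u\rangle\ln6,\qquad u=\prod_j(1+x_j)-1-\sigma.$$

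The AM–GM inequality and $|\sigma|\le3q$ give

$$q^{-2}u\le q^{-2}\big(\sigma^2/3+\sigma^3/27\big)\le3\phi(\sigma)/\ln q.$$

We claim that $|\sigma|\le4K|z|$ wherever $u>0$. By (15), it suffices to show that $\sum_jx_j^2=O(|\sigma|)$ when $u>0$ and $x_{\max}\le2K$. This is immediate if $|\sigma|\ge1/2$. Otherwise, $u>0$ implies

$$\sum_j\big(x_j-\ln(1+x_j)\big)<\sigma-\ln(1+\sigma)\le\sigma^2,$$

and the left-hand side is at least a constant times $\sum_jx_j^2$.

Thus $\Gamma\le O(1/\ln q)\|z\|^2$. By (11) and (14), $C_\Sigma=H_0=KC$ for large $q$. Corollary 1 gives $\epsilon_{\rm J}=1$.

### C. The Probability of Near Cancellation

The next lemma uses the Lagrangian method of Motzkin and Straus [15]. The use of extremal graph theory for sums of i.i.d. vectors goes back to Katona [16].

**Lemma 2.** *Let $(x_v)$ be a finite family of functions on a finite probability space, and let $0<\eta<(2K+1)^{-2}$. For i.i.d. indices $V_1,\dots,V_K$ with any law,*

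$$\mathbb P\Big[\Big\|\sum_jx_{V_j}\Big\|<\eta\max_j\|x_{V_j}\|\Big]\le\alpha_K.$$

*Proof:* Let $E$ be the symmetric set of index tuples satisfying the inequality. Choose a law maximizing $p_E=\mathbb P[\boldsymbol V\in E]$, and discard indices outside its support. Suppose that $p_E>\alpha_K$. In particular, $p_E>1/3$. The Lagrange conditions and Euler's identity give

$$\mathbb P[(v,V_2,\dots,V_K)\in E]=p_E\quad\text{for every }v.\tag{16}$$

Let $x$ be a member of the family with the largest value $N=\|x\|$, which is positive. Among any three indices, two of the events in (16) intersect. By (12), the two corresponding functions are at distance less than $2\eta N$.

Let $\mathcal A$ consist of the indices whose functions are at distance less than $2\eta N$ from $x$. The remaining functions are then pairwise within $2\eta N$. Let $y$ be one of them, or let $y=x$ if there are none.

If a tuple in $E$ has $k$ entries in $\mathcal A$, then

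$$\|kx+(K-k)y\|\le\zeta N,\qquad\zeta=(2K+1)\eta.$$

If two values of $k$ occurred, (12) would give $\|x-y\|\le2\zeta N$. Then $N\le\|Kx\|\le(2K+1)\zeta N<N$, a contradiction. So all tuples in $E$ have the same $k$.

The value $k=K$ would give $N\le\zeta N$. The value $k=0$ would contradict (16) for the index of $x$. Thus $1\le k\le K-1$. Maximizing a binomial probability over its parameter gives

$$p_E\le b_k:=\binom Kk\Big(\frac kK\Big)^k\Big(1-\frac kK\Big)^{K-k}.$$

For $1\le k\le K-2$, the ratio

$$\frac{b_{k+1}}{b_k}=\frac{(1+1/k)^k}{(1+1/(K-k-1))^{K-k-1}}$$

increases with $k$. Hence $b_k\le b_1=b_{K-1}=\alpha_K$, a contradiction. ∎

Given any profile, set $x_v(t,a)=qP_{t,v}(a)-1$, with $t$ distributed as $T$ and $a$ uniform. Average Lemma 1 over $T$. Since $KC=H_0$, every winning tuple satisfies the inequality in Lemma 2 with $\eta^2=Kc_2/(c_1\ln q)$. By (1), $\epsilon_{\rm J}\ge1-\alpha_K$ for large $q$.

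### D. The Single-Leader Profile

Fix distinct symbols $a,b$, and let $\Delta=\mathbf 1_a-\mathbf 1_b$. The leader class has probability $1/K$ and input law $1/q+(K-1)s\Delta$. The other class has input law $1/q-s\Delta$. There is exactly one leader with probability $\alpha_K$.

In that event, the coefficients of $s\Delta$ sum to zero, and their pairwise products sum to $-\binom K2$. The output law is symmetric and multilinear in the input laws. So, for fixed $q$ and $s\to0$, we have $P_Y=Q+O(s^2)$ and $D(P_Y\|Q)=O(s^4)$. By (11),

$$H(Y)-H_0=K(K-1)\,\theta s^2+O(s^3),\qquad
\theta=\mathbb E\big[\psi(|Z\cup\{a,b\}|)-\psi(|Z\cup\{a\}|)\big],$$

where $Z$ is the output of $K-2$ uniform users. As $q\to\infty$,

$$\theta\to\psi(K)-\psi(K-1)=\ln\frac{K-1}{2}.$$

This is positive for $K\ge4$. Hence, for large $q$ and small $s$, the tuples with one leader are winning.

The time-sharing argument in Corollary 1 now gives $C_{\rm J}(1-\alpha_K)>C$. This establishes both the value of $\epsilon_{\rm J}$ and the jump. Theorem 2 gives the values of $\epsilon_{\rm P}$. ∎

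## Appendix D: Proof of Theorem 4

For fixed $K$, uniform inputs collide with probability $O(1/q)$. Also, $H_0\le KC\le\ln\binom{q+K-1}{K}$. Hence all three quantities equal

$$K\ln q-\ln K!+O(1/q).\tag{17}$$

### A. Achievability

Map a fraction $p=(\ln K)/K$ of the messages to the constant word with symbol $q$. Encode the others by a uniform random code on $[q-1]$, at a rate just below the uniform-input rate for $K-1$ users.

Suppose that $k\le K-1$ users have messages of the second kind. For $q>K$, we have $k=\max_i|Y_i\setminus\{q\}|$ with probability tending to one. The receiver simulates $K-1-k$ further users, decodes, and removes the simulated messages.

The PUPE is at most $p+(1-p)^K+o(1)\le(1+\ln K)/K+o(1)$. Part (b) follows from (17).

### B. Ambiguous Sets of Users

For part (a), rename $\delta$ so that $\epsilon\le(1-3\delta)(\ln K)/K$, with $0<\delta<1/3$. Suppose that a code sequence has PUPE at most $\epsilon+o(1)$ and a rate exceeding the right-hand side of (2) by $2\gamma>0$.

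For a message tuple $w_S$, let $N(w_S)$ count the tuples in $[M]^S$ that produce the same *multiset* of symbols in every channel use. Set $N(\emptyset)=1$. Call a nonempty tuple *ambiguous* if $N(w_S)\ge e^{n\gamma|S|}$. Call it a *knot* if it is ambiguous and has no ambiguous proper subtuple.

The probability that the transmitted tuple is not ambiguous is at most

$$\binom{q+K-1}{K}^{n}e^{n\gamma K}M^{-K}\to0.$$

So the transmitted tuple contains a knot with probability tending to one.

Members of a knot are almost always lost. To see this, fix $j\in S$. Reveal $W_{S^c}$ and the multiset sequence of $W_S$, which together determine the decoder's list. The posterior probability of the true value of $W_j$ is $N(W_{S\setminus\{j\}})/N(W_S)$. If $W_S$ is a knot, this is at most $e^{-n\gamma}$. Therefore

$$\mathbb P[W_S\text{ is a knot and }W_j\text{ is listed}]\le Ke^{-n\gamma}.$$

Hence the probability $b$ that a given user lies in a knot satisfies $b\le\epsilon+o(1)$.

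Call a knot *small* if it has at most $r=K/\ln^2K$ members. Let $a$ be the probability that $K$ independent messages contain no small knot. Markov's inequality, applied to the number of users in knots, gives

$$a\le\frac{Kb}{r}+o(1)\le\frac{\ln^3K}{K}+o(1)\qquad(n\to\infty).\tag{18}$$

### C. A Lower Bound by Rejection Sampling

We contradict (18) for large $K$, taking $n$ sufficiently large after $K$ and the code sequence are fixed.

Draw independent uniform messages one at a time. Reject a message if it forms a small knot with messages already accepted, and accept it otherwise. Let $Z$, possibly infinite, be the number of rejections before the $K$-th acceptance. Then $a=\mathbb P[Z=0]$.

Put $m=\lfloor(1-2\delta)\ln K\rfloor$. Suppose that a given draw lies in a small knot among the first $K+m$ draws. If $m$ of the other draws are deleted at random, this knot survives with probability at least $1-rm/K$. So the given draw lies in such a knot with probability at most $b/(1-rm/K)$.

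If $Z>m$, then more than $m$ of the first $K+m$ draws are rejected, and each lies in such a knot. For large $K$, Markov's inequality gives

$$\mathbb P[Z>m]\le\frac{(K+m)\,b}{m\,(1-rm/K)}\le1-\delta.\tag{19}$$

Condition on the sequence of accepted messages. Let $\rho_k$ be the rejection probability after $k$ acceptances, and put

$$\Lambda=-\sum_{k=0}^{K-1}\ln(1-\rho_k),$$

with $\Lambda=\infty$ if the process gets stuck. Conditionally, $Z$ is a sum of independent geometric variables with tails $\rho_k^i$. Thus $a=\mathbb E\,e^{-\Lambda}$.

A Poisson variable of mean $\lambda$ is at least $i$ with probability at most $(1-e^{-\lambda})^i$. Hence, conditionally, $Z$ stochastically dominates a Poisson variable of mean $\Lambda$. By Chebyshev's inequality, for large $K$,

$$\mathbb P[Z\le m,\ \Lambda>(1+\delta)m]\le\delta/2.$$

Together with (19), this gives $\mathbb P[\Lambda\le(1+\delta)m]\ge\delta/2$. Therefore

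$$a\ge\frac\delta2\,e^{-(1+\delta)m}\ge\frac\delta2\,K^{-1+\delta}.$$

This contradicts (18) once $K$ exceeds a constant depending only on $\delta$. ∎
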